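# Generic probabilistic cellular automata on long cycles: identifiability from the invariant measure and inference from snapshots

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the invariant measure of a translation-invariant probabilistic cellular automaton determines its local rule. The alphabet is finite, the neighborhood is an interval of at least two sites, and the rule is an arbitrary table of probabilities. On every sufficiently long cycle and for Lebesgue-almost every rule, we prove that the only other rules with that neighborhood preserving the invariant measure are the deterministic shifts. No condition on the noise level is needed, and the marginal on a window of fixed length suffices. The same holds on $\mathbb Z$ for almost every rule satisfying a subcriticality condition. For almost every subcritical rule, a least squares estimator recovers the table from one stationary configuration of $N$ sites at the optimal rate $N^{-1/2}$. Given an upper bound on the neighborhood size, it also recovers that size.

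## 1 Introduction

Probabilistic cellular automata (PCA) are basic models of interacting systems out of equilibrium [9]. Their rules are easy to estimate from trajectories. Many experiments, however, destroy the system they measure and return only snapshots of its steady state. It is then unclear whether the rule can be recovered at all, because the invariant measure of a typical PCA has no known formula.

Let $\mathcal A=\{0,\dots,K-1\}$ with $K\ge2$, and let $U=\{0,\dots,R\}$ with $R\ge1$. A *rule* $\theta$ assigns a probability vector $\theta(\cdot\mid\eta)$ on $\mathcal A$ to each $\eta\in\mathcal A^U$. The sites of $\mathbb Z/N\mathbb Z$ or $\mathbb Z$ update simultaneously and independently, with
$$
\mathbb P\{X_i(t+1)=a\mid X(t)\}=\theta(a\mid X_{i+U}(t)).
$$
A centered neighborhood of radius $n_v$ corresponds to $R=2n_v$, since recentering only composes the dynamics with a translation.

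We write $\Theta$ for the polytope of rules and $\Theta^\circ$ for the strictly positive ones. Each $\theta\in\Theta^\circ$ has a unique invariant measure $\pi_\theta^N$ on the $N$-cycle. The *shifts* $\theta(a\mid\eta)=\mathbf 1\{\eta_u=a\}$, $u\in U$, form a set $\mathcal S$. They preserve every translation-invariant measure, so stationary data can never exclude them.

Bayraktar, Lu, Maggioni, Wu and Yang [1] studied the linear rules
$$
\theta(a\mid\eta)=\frac1{R+1}\sum_{u\in U}\mathbf T(\eta_u,a),\tag{1.1}
$$
where $\mathbf T$ is a stochastic matrix. They asked whether the local structure of the dynamics lets the invariant measure determine the rule. They found a counterexample on two sites and showed that one-site marginals do not suffice [1, Sections 3.1 and 4.4]. They also proposed studying inference from one trajectory as $N\to\infty$, including the estimation of $n_v$ [1, Section 5].

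We show that on long cycles the answer is generically positive, in the class of all rules. For generic subcritical rules, even a single configuration is enough.

### 1.1 Main results

**Identifiability.** For $N\ge N_0(K,R)$ and all $\theta\in\Theta^\circ$ outside an algebraic hypersurface, Theorem 2.4 gives
$$
\{\theta'\in\Theta:\ \theta'\text{ preserves }\pi_\theta^N\}=\{\theta\}\cup\mathcal S .
$$
The proof uses only the stationarity equations for one, two and three sites in a window of length $\ell(K,R)$. The theorem also holds on $\mathbb Z$ for almost every *subcritical* rule (Definition 2.1). The positive subcritical rules form an open convex set that contains (1.1) for every positive $\mathbf T$.

**Inference.** For almost every subcritical rule and large $N$, Theorem 4.1 bounds the error from $M\ge1$ snapshots by $O_{\mathbb P}((MN)^{-1/2})$. Corollary 4.2 recovers the neighborhood size from a known upper bound, and Proposition 4.3 shows that the rate is optimal. For fixed $N\ge N_0$, the rate $M^{-1/2}$ holds for almost every rule, subcritical or not.

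**Method and scope.** A rank computation would leave finitely many competing rules. To exclude them, we find all *complex* solutions of the equations for one test family, in which particles are born rarely. Distant sites are then correlated through chains of particles. Each chain length creates a new pole in the survival probabilities, and a competing rule cannot match all these poles.

The constants $\ell,N_0$ and the exceptional sets are not explicit. In particular, the theorem decides nothing about a prescribed null set of rules, such as (1.1).

### 1.2 Related work

**Inference from steady states.** The closest work besides [1] is by Dettmer, Nguyen and Berg [4]. They fit the stationarity equations for up to three sites in the kinetic Ising model, with sequential or parallel updates. Their evidence that these equations determine the couplings comes from a weak-coupling expansion and simulations. Our estimator follows their idea. Dettmer and Berg [3] propose a likelihood for general Markov chains and assume that its maximizer is unique. Hao, Maggioni and Zhong [6] use regularization to learn interaction kernels from collective steady states. We know of no published proof of global identifiability for general translation-invariant rules.

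**Invariant measures of PCA.** Rules with product or Markov invariant measures are studied in [10, 2]. These are the main cases where the measure is explicit, and they include many rules that share a measure.

**Techniques.** The mixture in Definition 2.1 is a decomposition of Kalikow's type [7], and Lemma 2.2 is a standard high-noise estimate; compare [9]. Using a growing family of poles to exclude linear relations comes from lattice enumeration [5, 12]. Lemma 3.3 adapts the linear independence of dissimilar hypergeometric terms [11].

| Notation | Meaning |
|---|---|
| $\pi_\theta^N$, $\pi_\theta$ | invariant measures on the $N$-cycle and on $\mathbb Z$ |
| $\mathcal D$, $\mathcal S$ | positive subcritical rules; shifts |
| $\mathcal E(\theta';\pi)$ | failure of $\theta'$ to preserve $\pi$, see (2.1) |
| $\chi_y$ | indicator that the pattern $y$ is present |
| $W(y)$, $Z(y)$ | leading coefficient of a cumulant, and its residue |

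## 2 Identifiability from the invariant measure

This section states the main theorem and reduces it to an algebraic statement about one family of rules. That statement is proved in Section 3.

### 2.1 Subcritical rules and an example

**Definition 2.1.** A rule is *subcritical* if it is a mixture $\sum_{V\subset U}p_V\theta_V$, where the rule $\theta_V$ depends only on $\eta_V$ and $\sum_Vp_V|V|<1$. Let $\mathcal D$ be the set of strictly positive subcritical rules.

The set $\mathcal D$ is convex, and its closure contains all subcritical rules. It is also open. Indeed, for $\theta\in\mathcal D$ and a fixed small $t>0$, each $\theta'$ near $\theta$ equals $(1-t)\theta+t\theta''$ for a rule $\theta''$. If $\mathbf T$ is positive, then (1.1) is a mixture with $|V|\le1$ and $p_\emptyset>0$, so it lies in $\mathcal D$.

The following lemma is proved in Section A.1.

**Lemma 2.2.** *A subcritical rule $\theta$ has a unique invariant measure on each cycle and on $\mathbb Z$. Let $F$ depend on finitely many sites. Then $\pi^N_\theta(F)$ and $\pi_\theta(F)$ extend holomorphically to a complex neighborhood of $\theta$, on which $\pi^N_\theta(F)\to\pi_\theta(F)$ uniformly. The covariance of $F$ with its translates decays exponentially in their distance, uniformly in $N$.*

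**Example 2.3 (Exceptional rules exist).** Let $K=2$ and $\theta(1\mid\eta)=\frac12+c(\eta_0-\frac12)$ with $|c|<1$. All these rules preserve the uniform product measure.

### 2.2 The identifiability theorem

For a translation-invariant measure $\pi$ and an integer $\ell$, define
$$
\mathcal E(\theta';\pi)^2=\sum_{a\in\mathcal A}\ \sum_{\substack{I\subset\{0,\dots,\ell\}\\1\le|I|\le3}}
\Big(\mathbb E_\pi\prod_{i\in I}\theta'(a\mid X_{i+U})-\mathbb E_\pi\prod_{i\in I}\mathbf 1\{X_i=a\}\Big)^2 .\tag{2.1}
$$
It depends only on the marginal of $\pi$ on $\{0,\dots,\ell+R\}$, and it vanishes if $\theta'$ preserves $\pi$.

**Theorem 2.4 (Generic identifiability).** *For all $K\ge2$ and $R\ge1$ there are $\ell$ and $N_0$ with the following property. Consider either of two settings:*

*(a) $N\ge N_0$, $\pi=\pi^N_\theta$, and $\theta\in\Theta^\circ$ lies outside the zero set of a certain nonzero polynomial, depending on $N$;*

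*(b) $\pi=\pi_\theta$, and $\theta\in\mathcal D$ lies outside the zero set of a certain nonzero real-analytic function on $\mathcal D$.*

*Then there is $c>0$, depending on $\theta$ and in (a) on $N$, such that*
$$
\mathcal E(\theta';\pi)\ge c\,\operatorname{dist}\big(\theta',\{\theta\}\cup\mathcal S\big)\qquad\text{for all }\theta'\in\Theta.\tag{2.2}
$$
*In particular, $\theta$ is the only rule in $\Theta^\circ$ that preserves $\pi$.*

We treat one letter at a time, say $a=1$. Let $f$ be a function on $\mathcal A^U$, taken modulo constants. For $n=(n_1)$, let $\kappa_n(f)$ be the covariance of $f(X_U)$ and $f(X_{n_1+U})$. For $n=(n_1,n_2)$, let it be the joint cumulant of these two variables and $f(X_{n_1+n_2+U})$. We always take $n_j\ge2R$.

These are quadratic and cubic forms in $f$, so they make sense over any field containing their coefficients. Write $\chi_{1_u}(\eta)=\mathbf 1\{\eta_u=1\}$, and consider
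$$
\kappa_n(f)=\iota\,\kappa_n(\chi_{1_0}),\qquad \iota\in\{0,1\}.\tag{2.3}
$$
When $\theta$ preserves $\pi$ and $\iota=1$, the functions $g=\theta(1\mid\cdot)$ and $\chi_{1_0},\dots,\chi_{1_R}$ solve (2.3). We call them the *known solutions*.

The pair $(\theta,\pi)$ is *$\ell$-rigid* if the equations with $\sum_j n_j\le\ell$ have three properties over an algebraically closed field:

- **(R1)** For $\iota=0$, the only solution is $f=0$.
- **(R2)** For $\iota=1$, the only solutions are the known ones.
- **(R3)** The differential of $(\kappa_n)_n$ is injective at each known solution.

**Proof of Theorem 2.4, assuming Proposition 3.1.**

*Step 1: rigidity is an algebraic condition.* It is a first-order statement about finitely many data, namely $\theta$ and a marginal of $\pi$. We use quantifier elimination for algebraically closed fields [8, Section 3.2]. It provides finitely many integer polynomials in the data such that rigidity depends only on which of them vanish. The same polynomials work in every such field.

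Suppose that the data depend analytically on a parameter in a connected open set. Form the product of those polynomials that do not vanish identically there. Outside its zero set, rigidity either always holds or always fails.

*Step 2: one rigid rule.* Proposition 3.1 gives (R1)–(R3) for the family (3.1), with the data regarded as Taylor series in $\delta$ and with all $n$ allowed. By Hilbert's basis theorem, finitely many $n$ suffice, and this fixes $\ell$. A polynomial in the data vanishes on the family exactly when its Taylor series is zero. By Step 1, some subcritical rule $\theta^*$ in the family is $\ell$-rigid over $\mathbb C$.

*Step 3: nearby rules.* We claim that $(\theta,\pi_\theta)$ and $(\theta,\pi^N_\theta)$ are rigid for all $\theta\in\mathcal D$ near $\theta^*$ and all large $N$. By Lemma 2.2, their data are close to those of $\theta^*$. Properties (R1) and (R3) are open conditions.

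Suppose that (R2) failed along a sequence of data converging to those of $\theta^*$, with additional solutions $f_j$. Property (R1) at $\theta^*$ keeps the $f_j$ bounded. A subsequence therefore converges to a known solution, which is also a limit of known solutions $f_j^0\ne f_j$. Any limit point of $(f_j-f_j^0)/\|f_j-f_j^0\|$ then contradicts (R3).

Thus rigidity holds on a nonempty open set. The data are rational on $\Theta^\circ$ in case (a) and analytic on $\mathcal D$ in case (b). Step 1 gives rigidity outside a zero set of the stated kind. Relabeling the alphabet gives the same conclusion for every letter.

*Step 4: conclusion.* Suppose $\mathcal E(\theta';\pi)=0$. By (R2), each $\theta'(a\mid\cdot)$ equals $\theta(a\mid\cdot)$ or an indicator $\mathbf 1\{\eta_{u_a}=a\}$, up to a constant. The one-site equation makes the constant zero.

If one of these functions is an indicator, the others vanish somewhere, so they are indicators too. They sum to one, so all the $u_a$ agree. Hence $\theta'\in\{\theta\}\cup\mathcal S$.

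By (R3) and the one-site equations, the vector of residuals in (2.1) has an injective differential at each of these zeros. Compactness of $\Theta$ gives (2.2). ∎

## 3 Rigidity of a dilute family

This section defines the test family, computes the poles of its correlations, and uses them to solve (2.3).

Regard $0$ as an empty site and the other letters as particles. Let $d(\eta)$ be the least $u\ge1$ with $\eta_u\ne0$, or $R+1$ if there is none. Put $w_1=1$ and $w_a=2$ for $a\ge2$. Take one variable $s_\eta$ for each $\eta$ with $\eta_0\ne0$, and set
$$
\theta(a\mid\eta)=s_\eta\mathbf 1\{\eta_0=a\}+\delta^{\,w_a+d(\eta)}\mathbf 1\{\eta_0=0\},\qquad a\ne0.\tag{3.1}
$$
The remaining probability goes to $0$. So a particle survives with a probability that depends on everything it sees, while births are rare. For small positive $\mathbf s=(s_\eta)$ and $\delta$, the rule is subcritical. Its marginals are analytic near $(\mathbf s,\delta)=0$ by Lemma 2.2.

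Let $\mathbb F$ be the algebraic closure of $\mathbb Q(\mathbf s)$. Let $\mathbb K$ be the field of Puiseux series in $\delta$ over $\mathbb F$, which is algebraically closed. For $0\ne\gamma\in\mathbb K$, write $v(\gamma)$ for its lowest exponent and $\bar\gamma$ for the corresponding coefficient. Lemma 3.2 below shows that the marginals of $\pi_\theta$ belong to $\mathbb K$.

**Proposition 3.1.** *For the family (3.1) on $\mathbb Z$, the equations (2.3), taken over all $n$, satisfy (R1)–(R3) over $\mathbb K$.*

### 3.1 Leading coefficients and their poles

A *pattern* $y$ is a finite nonempty set of sites carrying nonzero letters. The indicator $\chi_y$ requires these letters and places no condition on other sites. The $\chi_A$, for patterns $A$ in $U$, form a basis of the functions on $\mathcal A^U$ modulo constants.

Three kinds of pattern in $U$ will recur:

- The *single* $b_u$ is the letter $b$ at site $u$.
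- The *bond* $bc$ has $b$ at $0$ and $c$ at $R$.
- The patterns $1_u$ and $11$ are called *plain*.

The *gaps* of $y$ are the distances between consecutive particles. Let $o(y)$ count its letters other than $1$, and put
$$
e(y)=\sum_{\text{gaps}}\Big(1-\frac{\text{gap}}R\Big)_+,\qquad
c(y)=R+2+\Big(1+\frac1R\Big)\operatorname{diam}y+e(y)+o(y).
$$
Call $y$ *taut* if each gap larger than $R$ is a multiple of $R$. Its *completion* $x$ is then obtained by filling these gaps with letters $1$ at spacing $R$. The added particles are *connectors*.

For a pattern $z$, let $S(z)$ be the product of the survival variables of its particles, with all other sites empty. Write $s_b$ for the variable of a letter $b$ that sees nothing. Write $\sigma_{bc}$ for the variable of a letter $b$ that sees only a letter $c$ at distance $R$. Set $s=s_1$ and $\sigma=\sigma_{11}$. Finally, let $V_{b,a}(0)=1$ and
$$
V_{b,a}(m)=\frac{\sigma_{b1}-s_b}{\sigma_{b1}\sigma_{1a}\sigma^{m-1}-s_b}\;V_{1,a}(m-1),\qquad m\ge1.\tag{3.2}
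$$

**Lemma 3.2.** *Let $y$ be the union of patterns $A_1,\dots,A_k$ of diameter at most $R$, each lying to the left of the next. The joint cumulant of $\chi_{A_1},\dots,\chi_{A_k}$ is a power series in $\delta$ over $\mathbb Q(\mathbf s)$. Its lowest exponent is at least $c(y)$, and is larger unless $y$ is taut.*

*Suppose that $y$ is taut, with completion $x$. The coefficient $W(y)$ of $\delta^{c(y)}$ depends only on $y$ up to translation. Its denominator divides a product of factors $1-S(z)$ with $z\subset x$. The function $(1-S(x))W(y)$ has no pole along $\{S(x)=1\}$, and its restriction to this hypersurface is*
$$
Z(y)=\prod_{\text{gaps}}V_{b,a}(m)\ \prod_z\Big(\frac{S(x)}{S(z)}-1\Big)^{-1}.\tag{3.3}
$$
*Here a gap runs from a letter $b$ to a letter $a$ and holds $m$ connectors, and $z$ ranges over the nonempty proper final segments of $x$.*

The proof is in Section A.2. The polynomial $1-S(x)$ is irreducible, because the variable of the last particle occurs in $S(x)$ exactly once.

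### 3.2 Separation of terms

Fix $k\in\{2,3\}$. A *term* $\gamma[A_1,\dots,A_k]$ consists of a nonzero $\gamma\in\mathbb K$ and patterns $A_j$ in $U$. Given $n$, translate $A_j$ by $n_1+\dots+n_{j-1}$, and let $y$ be the union of the translates. The *value* of the term is $\gamma$ times the joint cumulant of their indicators. Expanding $f$ in the basis $\chi_A$ writes (2.3) as a list of terms whose values sum to zero.

Order $\mathbb Q^2$ lexicographically, and put
$$
E(A)=\big(e(A)+o(A),\,-e(A)\big),\qquad \rho=\big(1+\tfrac1R,\,-\tfrac1R\big)>0.
$$
The *order* of a term is
$$
(v(\gamma),0)+\sum_jE(A_j)+(\max A_k-\min A_1)\rho .
$$
Up to additive constants depending only on $n$, its first coordinate is $v(\gamma)+c(y)$. In the same sense, for taut $y$, its second coordinate is minus the number of particles in the completion. The terms of least order in a list are *leading*.

The *type* of a pattern is its class under translation, with one further identification. In a slot $j<k$, a single $b$ has the same type as the bond $b1$. In the last slot, this identification is made only for $b=1$. Two terms are *similar* if their types agree in every slot and their *offsets* $\min A_{j+1}-\max A_j$ agree modulo $R$.

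**Lemma 3.3.** *Suppose that the values of a finite list of terms sum to zero for all $n$. Let $\mathcal C$ be a similarity class of leading terms, and fix $\tau^*\in\mathcal C$. Take large $n$ for which $\tau^*$ is taut. Let $x$ be its completion, with $m_j$ connectors between slots $j$ and $j+1$, and put $p_j=\sigma^{m_j+1}$.*

*For $\tau\in\mathcal C$, the ratio $Z(y_\tau)/Z(y_{\tau^*})$ is a nonzero rational function of $\mathbf s$ and the $p_j$. Moreover,*
$$
\sum_{\tau\in\mathcal C}\bar\gamma_\tau\,\frac{Z(y_\tau)}{Z(y_{\tau^*})}=0\tag{3.4}
$$
*holds identically when the $p_j$ are treated as variables subject only to $S(x)=1$. In particular, $\mathcal C$ contains at least two terms.*

The proof is in Section A.3. For $k=3$, the constraint fixes only $p_1p_2$, so $p_1$ is free.

We need only the following ratios, which come from (3.2). Adding the first connector of a gap to $y$ multiplies $Z(y)$ by a nonconstant affine function of the corresponding $p_j$. If the gap has the letter $1$ at both ends, then adding its first or its last connector multiplies $Z(y)$ by
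$$
\frac{p_j-s}{\sigma-s}.\tag{3.5}
$$

### 3.3 Proof of Proposition 3.1

For $f=\sum_Af_A\chi_A\ne0$, put $\varphi(A)=(v(f_A),0)+E(A)$ and
$$
\lambda=\min_A[\varphi(A)-(\min A)\rho],\qquad
\mu=\min_A\varphi(A),\qquad
\nu=\min_A[\varphi(A)+(\max A)\rho].
$$
Let $\mathcal L,\mathcal M,\mathcal R$ be the three sets of minimizers. The terms of least order in $\kappa_n(f)$ come from $\mathcal L\times\mathcal R$ when $k=2$, and from $\mathcal L\times\mathcal M\times\mathcal R$ when $k=3$.

Comparing second coordinates gives (P1) and (P2) below, and $\rho>0$ gives (P3) and (P4).

- **(P1)** Two distinct patterns of the same type in $\mathcal L$ must be $b_0$ and $b1$. In $\mathcal R$ they must be $1_R$ and $11$.
- **(P2)** If $\mathcal R$ contains a single at $0$, it contains only singles at $0$. If $\mathcal L$ contains a single at $R$, it contains only singles at $R$.
- **(P3)** We have $\lambda\le\mu\le\nu$. The first inequality is an equality exactly when $\mathcal L$ has patterns with $\min A=0$, and these then form $\mathcal M$. The second is an equality exactly when $\mathcal M$ has singles at $0$, and these then form $\mathcal R$.
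- **(P4)** We have $\nu-R\rho\le\mu\le\lambda+R\rho$. The first inequality is an equality exactly when $\mathcal R$ has patterns with $\max A=R$, and these then form $\mathcal M$. The second is an equality exactly when $\mathcal M$ has singles at $R$, and these then form $\mathcal L$.

**Step 1: the two-site equations.** Let $f\ne0$ solve (2.3). If $\iota=1$, the right side contributes one *target* term, of order $0$. By Lemma 3.3, it cannot be the only leading term. Hence the terms of least order in $\kappa_n(f)$ are leading, for both values of $k$.

For $k=2$, each $(B,A)\in\mathcal L\times\mathcal R$ must be similar to another leading term. By (P1), at least one of the following holds:

(i) $B\in\{b_0,b1\}\subset\mathcal L$ for some $b$;

(ii) $A\in\{1_R,11\}\subset\mathcal R$;

(iii) $\iota=1$, $\lambda+\nu=0$, both patterns are plain, and $\min B=\max A$.

**Step 2: interior shifts.** Suppose that $\mathcal R$ has no single at $0$ and $\mathcal L$ has no single at $R$. Then (P3) and (P4) exclude (i) and (ii). In (iii), $B=11$ would force $A=1_0$, and $A=11$ would force $B=1_R$. Hence $\iota=1$ and $\mathcal L=\mathcal R=\{\bullet\}$, where $\bullet=1_u$, $0<u<R$ and $v(f_\bullet)=0$.

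In the three-site equations, merge the target into the term $(f_\bullet^3-1)[\bullet,\bullet,\bullet]$, omitted if its coefficient is zero. A leading term has at most one pattern other than $\bullet$. Otherwise, replacing an outer one by $\bullet$ would lower the order.

A pattern $A\ne\bullet$ gives three terms $[A,\bullet,\bullet]$, $[\bullet,A,\bullet]$ and $[\bullet,\bullet,A]$, with orders
$$
\varphi(A)+(u-\min A)\rho,\qquad\varphi(A),\qquad\varphi(A)+(\max A-u)\rho.
$$
They can be leading only if $\min A\ge u$, if $\min A\le u\le\max A$, and if $\max A\le u$, respectively.

No two of these possible leading terms are similar. If $A$ is not plain, a similar term has a pattern of the same type in the same slot. Bonds cannot occur in the outer slots. Since $0<u<R$, the offsets fix $\max A$ in the first slot, both ends of $A$ in the second, and $\min A$ in the third. So the patterns coincide. The plain terms are $[\bullet,\bullet,\bullet]$, $[\bullet,11,\bullet]$, $[1_j,\bullet,\bullet]$ with $j>u$, and $[\bullet,\bullet,1_j]$ with $j<u$. Their offsets are all different modulo $R$.

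By Lemma 3.3, the list is empty, so $f=f_\bullet\chi_{1_u}$ with $f_\bullet^3=1$. The two-site equations give $f_\bullet^2=1$. Hence $f=\chi_{1_u}$.

The equations linearized at $\chi_{1_u}$ consist of terms of the same forms. The same argument therefore proves (R3) there.

**Step 3: leading part when $\mathcal R$ has a single at $0$.** By (P2) and Step 1, every pattern in $\mathcal L$ is some $b_0$ or $b1$. Thus $\mathcal M=\mathcal L$.

Fix such a letter $b$ and some $a_0\in\mathcal R$, and consider the three-site class of type $(b,b,a)$. The terms of $\kappa_n(f)$ contribute to (3.4) a product of three nonzero factors: a constant, an affine function of $p_1$, and an affine function of $p_2$. So the class must also contain the target. It follows that $\iota=1$, $a=b=1$ and $2\lambda+\nu=0$.

Let $\alpha$ and $(\sigma-s)\beta$ be the coefficients $\bar f_A$ of $1_0$ and $11$, each replaced by zero if the pattern is not in $\mathcal L$. Let $\alpha'=\bar f_{1_0}$. By (3.5),
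$$
\alpha'\big(\alpha+\beta(p_1-s)\big)\big(\alpha+\beta(p_2-s)\big)=1\qquad\text{whenever }sp_1p_2=1.\tag{3.6}
$$
The left side equals
$$
\alpha'\big[(\alpha-s\beta)^2+\beta^2/s+\beta(\alpha-s\beta)(p_1+p_2)\big].
$$
Hence $\beta(\alpha-s\beta)=0$ and $\alpha\ne0$. So $1_0\in\mathcal L$, $\alpha'=\alpha$ and $\lambda=\mu=\nu=0$. The pair $(\alpha,\beta)$ is $\zeta(1,0)$ or $\zeta(s,1)$, where $\zeta^3=1$.

The corresponding two-site class gives $\alpha(\alpha+\beta(s^{-1}-s))=1$, that is, $\zeta^2=1$. Therefore
$$
(\alpha,\beta)=(1,0)\quad\text{or}\quad(\alpha,\beta)=(s,1).\tag{3.7}
$$

These are the leading parts of $\chi_{1_0}$ and $g$. Indeed, the survival part of $g$ is $s\chi_{1_0}+(\sigma-s)\chi_{11}$ plus patterns with $\min A=0$ and $E(A)>0$. In the birth part, inclusion–exclusion shows that the coefficient of $\chi_A$ has $v\ge1+\min A$. This gives $\varphi(A)-(\min A)\rho>0$.

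Thus $f=f_0+\Delta$ with $f_0\in\{\chi_{1_0},g\}$, and either $\Delta=0$ or $\lambda(\Delta)>0$.

**Step 4: uniqueness near $\chi_{1_0}$ and $g$.** Take $k=3$. If $\lambda(\Delta)>0$, the leading terms of $\kappa_n(f_0+\Delta)-\kappa_n(f_0)$ are linear in $\Delta$ and have order $\lambda(\Delta)$. We show that for every $\Delta\ne0$ the leading linear terms violate (3.4). This proves both $f=f_0$ and (R3) at $f_0$.

Suppose first that $\mathcal L(\Delta)$ contains a pattern $B$ that is not plain, or that $\mathcal L(\Delta)=\{B\}$ with $B=1_j$ and $j>0$. Every leading term similar to $[B,1_0,1_0]$ then takes its first slot from $\Delta$. In the first case this follows from the type of $B$, and in the second from (P3). The sum (3.4) is a nonzero affine function of $p_1$ times $\alpha(\alpha+\beta(p_2-s))$, so it is not zero.

By (P1), the only other possibility is $\mathcal L(\Delta)\subset\{1_0,11\}$. The sum is then a directional derivative of the left side of (3.6), with $\alpha'=\alpha$. The map
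$$
(\alpha,\beta)\mapsto\Big(\alpha\big[(\alpha-s\beta)^2+\beta^2/s\big],\ \alpha\beta(\alpha-s\beta)\Big)
$$
has Jacobian determinant $3$ at $(1,0)$ and $-3s$ at $(s,1)$. So this sum is not zero either.

**Step 5: the case where $\mathcal L$ has a single at $R$.** By (P2) and Step 1, $\mathcal R\subset\{1_R,11\}$, so $\mathcal M=\mathcal R$. Also $\mathcal L=\{1_R\}$. This follows from (P4) if (ii) occurs, and from (iii) otherwise.

Define $\alpha,\beta,\alpha'$ as in Step 3, with $1_R$ and $\mathcal R$ in place of $1_0$ and $\mathcal L$. A bond in the second or third slot now supplies the last connector of the preceding gap. By (3.5), the class must again contain the target, so $\iota=1$. Equations (3.6) and (3.7) follow as before, with $v(f_{1_R})=0$.

Suppose $(\alpha,\beta)=(1,0)$ and $\Delta=f-\chi_{1_R}\ne0$. Then $\nu(\Delta)>R\rho$. By (P4), the leading three-site terms are linear in $\Delta$ and have order $\nu(\Delta)-R\rho$.

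If $\mathcal R(\Delta)$ contains a pattern $A$ that is not plain, or equals $\{A\}$ with $A=1_j$ and $j<R$, then $[1_R,1_R,A]$ is alone in its class. Otherwise $\mathcal R(\Delta)\subset\{1_R,11\}$, and the Jacobian in Step 4 applies. Each case contradicts Lemma 3.3. Thus $f=\chi_{1_R}$, and the same argument gives (R3) there.

**Step 6: the mirror image of $g$.** It remains to exclude $(\alpha,\beta)=(s,1)$ in Step 5. Write patterns on $R\mathbb Z$ as words, with $*$ for an unspecified site. The stationarity identity (A.1) gives
$$
\begin{aligned}
(1-s^2)W(1{*}^{j+1}1)&=s(\sigma-s)W(11{*}^j1)+sW(1{*}^j1),\\
(1-s^2\sigma)W(11{*}1)&=s\sigma(\sigma-s)W(1111)+s^2W(1{*}1)+s(\sigma-s)W(111),\\
(1-s^2\sigma)W(1{*}11)&=s\sigma(\sigma-s)W(1111)+s\sigma W(111),\\
(1-s\sigma^2)W(111)&=s\sigma W(11).
\end{aligned}\tag{3.8}
$$
Since $W(11)\ne0$ by (A.2), these identities imply
$$
W(11{*}1)-W(1{*}11)=\frac{s^3(1-\sigma)W(11)}{(1-s^2\sigma)(1-s^2)(1-s\sigma^2)}\ne0.\tag{3.9}
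$$

Now take the lowest coefficient in $\delta$ of the two-site equation with $n_1=(j+2)R$. This involves all patterns that attain the *first* coordinate of $\lambda$ or $\nu$. Such a pattern lies in $\mathcal L$ or $\mathcal R$, or has a larger second coordinate. On the left, this leaves only $1_R$. On the right, it leaves $1_R$, $11$ and singles at sites $u<R$. Among those singles, only the ones at $0$ give taut patterns.

Hence there are $\gamma_b\in\mathbb F$ such that, for all $j\ge0$,
$$
s\Big[sW(1{*}^{j+1}1)+(\sigma-s)W(1{*}^j11)+\sum_{b\ne0}\gamma_bW(1{*}^jb)\Big]=W(1{*}^{j+1}1).
$$
Combining this with the first line of (3.8) yields
$$
(\sigma-s)\big[W(1{*}^j11)-W(11{*}^j1)\big]+(\gamma_1-1)W(1{*}^j1)+\sum_{b\ge2}\gamma_bW(1{*}^jb)=0.
$$

For $b\ge2$, only $W(1{*}^jb)$ involves $s_b$, and it has a pole along $s_b\sigma_{1b}\sigma^j=1$. Apply any $\mathbb Q(\mathbf s)$-linear map $\mathbb F\to\mathbb Q(\mathbf s)$ to the identity. A fixed nonzero rational function has a zero or pole along only finitely many of these hypersurfaces. So the image of $\gamma_b$ is zero for every such map, and $\gamma_b=0$.

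The case $j=0$ now gives $\gamma_1=1$, and the case $j=1$ contradicts (3.9).

Every nonzero solution therefore has $\iota=1$ and is a known solution. This proves (R1) and (R2), and (R3) was proved in Steps 2, 4 and 5. ∎

## 4 Inference from snapshots

We now turn (2.2) into error bounds. The data are $M\ge1$ independent configurations with law $\pi_\theta^N$. Let $\widehat\pi$ be their empirical measure, averaged over the $N$ rotations.

Call a rule *admissible* if all its entries are at least $(MN)^{-1/4}$. This constraint keeps it away from the shifts. The least squares estimator is
$$
\widehat\theta\in\operatorname*{arg\,min}_{\theta'\text{ admissible}}\mathcal E(\theta';\widehat\pi)^2,
$$
chosen arbitrarily if no rule is admissible. The objective need not be convex. It is, however, a polynomial whose degree and number of variables do not depend on $M$ or $N$.

**Theorem 4.1.** *The bound*
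$$
\mathbb P\{\|\widehat\theta-\theta\|\ge\epsilon\}\le\frac{C}{MN\epsilon^2},\qquad0<\epsilon\le(MN)^{-1/4},
$$
*holds for all $M\ge1$ in both of the following settings.*

*(a) $N$ and $\theta$ are as in Theorem 2.4(a), and $C=C(\theta,N)$.*

*(b) $\theta$ is as in Theorem 2.4(b), $N\ge N_1(\theta)$, and $C=C(\theta)$.*

**Proof.** In case (b), subtract the vector of residuals in (2.1) for $\pi_\theta$ from that for $\pi_\theta^N$. The difference is a polynomial map in $\theta'$ that vanishes on $\{\theta\}\cup\mathcal S$. Its coefficients tend to zero by Lemma 2.2. So (2.2) holds for $\pi^N_\theta$, with one constant $c$ for all large $N$.

In both cases, put
$$
\xi=\sup_{\theta'\in\Theta}\big|\mathcal E(\theta';\widehat\pi)-\mathcal E(\theta';\pi_\theta^N)\big|.
$$
It is at most a constant times the error in the empirical marginal on $\ell+R+1$ sites. Thus $\mathbb E\xi^2\le C/(MN)$. This follows from the independence of the snapshots and, in case (b), from the covariance decay in Lemma 2.2.

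By enlarging $C$, we may assume that $MN$ is large enough for $\theta$ to be admissible. Then $\mathcal E(\widehat\theta;\pi^N_\theta)\le2\xi$. So $\widehat\theta$ is within $2\xi/c$ of $\theta$ or of a shift. Its distance from every shift is at least $(MN)^{-1/4}\ge\epsilon$. Hence $2\xi/c<\epsilon$ implies $\|\widehat\theta-\theta\|<\epsilon$, and Markov's inequality finishes the proof. ∎

Suppose next that only a bound $R\le R_{\max}$ is known. Use the largest $\ell$ and $N_0$ over all $R\le R_{\max}$. Let $\widehat R$ be the least $R'\le R_{\max}$ such that some admissible rule with neighborhood $\{0,\dots,R'\}$ has $\mathcal E(\theta';\widehat\pi)\le(MN)^{-1/3}$. If there is none, set $\widehat R=R_{\max}$.

**Corollary 4.2 (Neighborhood size).** *In either setting of Theorem 4.1, assume that $\theta$ depends on $\eta_R$, as almost every rule does. Then $\mathbb P\{\widehat R\ne R\}\le C(MN)^{-1/3}$.*

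**Proof.** We may again assume that $MN$ is large. Outside an event of the stated probability, $\xi\le(MN)^{-1/3}$, so $\theta$ passes the test. An admissible rule with $R'<R$ is at distance at least $(MN)^{-1/4}$ from $\{\theta\}\cup\mathcal S$. Its empirical loss is at least $c(MN)^{-1/4}-\xi>(MN)^{-1/3}$, so it fails the test. ∎

**Proposition 4.3 (Optimality).** *For each $\theta\in\mathcal D$ there is $C$ such that, for all $N$ and all $\theta'$ near $\theta$,*
$$
\mathrm{KL}(\pi^N_\theta\,\|\,\pi^N_{\theta'})\le CN\|\theta-\theta'\|^2.
$$
*Hence no estimator has error $o_{\mathbb P}((MN)^{-1/2})$ uniformly on a neighborhood of $\theta$.*

**Proof.** Fix a small $t>0$ and write $\theta'=(1-t)\theta+t\theta''$, where $\theta''=\theta+(\theta'-\theta)/t$. Label the space-time points independently, by $V$ with probability $(1-t)p_V$ and by a mark with probability $t$. A point labeled $V$ uses $\theta_V$. A marked point uses $\theta$ in one system and $\theta''$ in the other.

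Trace the dependencies of the $N$ sites backward in time. For small $t$, they are dominated by $N$ subcritical branching processes, so their expected number is $O(N)$. Generating values forward on this finite set samples the invariant measure.

Given the labels, only marked points contribute to the chain rule for relative entropy, each by $O(\|\theta-\theta'\|^2)$. This proves the bound. The $M$-sample laws of two rules at a distance of order $(MN)^{-1/2}$ then have bounded relative entropy, so no test separates them consistently. ∎

## 5 Future work

Three restrictions remain. The proof uses dimension one, where the leftmost particle of a pattern sees the whole pattern. It compares $\theta$ only with rules on the same or a smaller neighborhood. On $\mathbb Z$, it needs analytic dependence of the invariant measure on the rule, which we have shown only for subcritical rules.

For applications, the next questions are quantitative: explicit bounds on $\ell$ and $N_0$, and the behavior of the constant in (2.2) near the exceptional set.

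## Appendix A. Preliminaries and proofs

### A.1 Proof of Lemma 2.2

Choose $z>1$ and $q<1$ with $\sum_Vp_Vz^{|V|}<qz$. Let $\psi$ be a complex perturbation of $\theta$ with $\sum_a\psi(a\mid\eta)=0$. Take it small enough that
$$
\sum_Vp_Vz^{|V|}+z^{R+1}\max_\eta\sum_a|\psi(a\mid\eta)|\le qz.
$$
Let $P$ be the transition operator of $\theta+\psi$. Define
$$
[F]=\inf\sum_\Lambda z^{|\Lambda|}\|F_\Lambda\|_\infty .
$$
The infimum is over decompositions $F=\text{const}+\sum_{\Lambda\ne\emptyset}F_\Lambda$ in which $F_\Lambda$ depends only on the sites of $\Lambda$.

Expand the rule at each site of $\Lambda$ into its components $p_V\theta_V$ and $\psi$. This writes $PF_\Lambda$ as a sum of total weight at most $(qz)^{|\Lambda|}\|F_\Lambda\|_\infty$. Hence $[PF]\le q[F]$ and $\|PF-F\|_\infty\le2[F]$. So $P^tF$ converges to a constant at rate $O(q^t)$, uniformly in $\psi$ and $N$.

This gives uniqueness. It also gives holomorphy, because $P^tF$ is polynomial in $\psi$. For fixed $t$, the function $P^tF$ is the same on $\mathbb Z$ and on all long cycles, which gives convergence in $N$.

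Finally, if the supports of $F$ and $G$ are more than $Rt$ apart, then $P^t(FG)=P^tF\cdot P^tG$. Their covariance is therefore $O(q^{2t})$. ∎

### A.2 Proof of Lemma 3.2

*Step 1: the lowest exponent.* Work on a long cycle, and replace $\delta^{w_a+d}$ at site $i$ by a variable $h_{i,a,d}$. At $h=0$, the chain is absorbed in the empty configuration. Stationary expectations are therefore power series in $h$ over $\mathbb Q(\mathbf s)$.

Consider a monomial in $h$ that involves the set of sites $\Lambda$. To find its coefficient, set all other variables to zero. Sites outside $\Lambda$ then stay empty, and parts of $\Lambda$ more than $R$ apart evolve independently. So its coefficient in the cumulant vanishes unless three conditions hold:

- Each particle $i$ of $y$ has a factor $h_{i,y_i,d}$.
- The set $\Lambda$ has no gap larger than $R$.
- In each factor $h_{i,a,d}$, the index $d$ is at least the gap following $i$ in $\Lambda$, taken as $R+1$ at the last site.

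Only finitely many monomials of each degree qualify, and their coefficients do not depend on large $N$. By Lemma 2.2, they give the Taylor series on $\mathbb Z$.

The degree in $\delta$ of a qualifying monomial is at least $|\Lambda|+o(y)+\operatorname{diam}\Lambda+R+1$. Moreover,
$$
|\Lambda|\ge1+\sum_{\text{gaps of }y}\lceil\text{gap}/R\rceil\ge1+\operatorname{diam}y/R+e(y).
$$
So the degree is at least $c(y)$. Equality requires that $y$ be taut and that the monomial be $h^x=\prod_{i\in x}h_i$. Here $h_i=h_{i,x_i,d}$, where $d$ is the gap following $i$ in $x$.

Every moment vanishes when the variables with $d=R+1$ vanish. The monomial $h^x$ contains just one of these variables, so products of moments do not contribute to it. Thus $W(y)$ is the coefficient of $h^x$ in $\mathbb E\chi_y$.

*Step 2: the denominators.* Keep only the variables $h_i$, $i\in x$. Let $\chi_i$ indicate that particle $i$ is present, and let $i^+$ be the next particle of $x$. Set $\chi_{i^+}=1$ at the last particle. For $z\subset x$, stationarity gives
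$$
\mathbb E\chi_z=\mathbb E\prod_{i\in z}\Big[\chi_i\,s_{X_{i+U}}+h_i(1-\chi_i)\chi_{i^+}\Big].\tag{A.1}
$$
The part of the product without $h$ is $S(z)\chi_z$ plus a combination of the $\chi_{z'}$ with $z'\supsetneq z$.

The coefficient of $\prod_{i\in\Lambda}h_i$ in $\mathbb E\chi_z$ vanishes unless $z\subset\Lambda$. Induct upward on $|\Lambda|$ and downward on $|z|$. This shows that its denominator is a product of factors $1-S(z')$ with $z'\subset\Lambda$.

Now take $z=x$ in (A.1). Setting $h_i=0$ empties site $i$ and all sites to its left. So the only contribution to $h^x$ with an explicit factor $h$ is the birth of the first particle alone. If $x^-$ is $x$ without that particle, then $(1-S(x))W(x)=S(x^-)W(x^-)$, with right side $1$ when $|x|=1$. Hence
$$
(1-S(x))W(x)=\prod_z\frac{S(z)}{1-S(z)},\tag{A.2}
$$
where $z$ ranges over the nonempty proper final segments. On $\{S(x)=1\}$, this is (3.3) for $y=x$.

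*Step 3: the residue.* Let $y\subset z\subsetneq x$. In the coefficient of $h^x$ in (A.1), the terms with an explicit $h_i$ have denominator factors of degree less than $|x|$. They have no pole along $\{S(x)=1\}$. By downward induction, $W(z)$ has at most a simple pole there. The residues $Z(z)$ satisfy (A.1) with its $h$-terms deleted, and these equations determine them from $Z(x)$.

Starting from $y$, the equations only add the first missing connector of a gap. After division by $S(x)=1$, they factor over the gaps. Consider a gap with $m\ge1$ missing connectors between letters $b$ and $a$. Its equation is
$$
V_{b,a}(m)=\frac{s_bV_{b,a}(m)+(\sigma_{b1}-s_b)V_{1,a}(m-1)}{\sigma_{b1}\sigma^{m-1}\sigma_{1a}},
$$
which is (3.2). Thus $Z(y)=Z(x)\prod_{\text{gaps}} V_{b,a}(m)$. ∎

### A.3 Proof of Lemma 3.3

*Step 1: taking a residue.* Choose $n$ as in the statement, and take the lowest coefficient in $\delta$. By Lemma 3.2,
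$$
\sum_\tau\bar\gamma_\tau W(y_\tau)=0,
$$
where the sum is over the taut terms whose order has the least first coordinate.

This identity and (3.4) are both $\mathbb Q(\mathbf s)$-linear in the $\bar\gamma_\tau$. Expand these coefficients in a basis over $\mathbb Q(\mathbf s)$ and clear denominators. We may then assume that they are polynomials in $\mathbf s$.

Since $\tau^*$ is leading, no completion $x_\tau$ in the sum has more particles than $x$. Multiply by $1-S(x)$ and restrict to $\{S(x)=1\}$. This gives
$$
\sum_\tau\bar\gamma_\tau Z(y_\tau)=0,\tag{A.3}
$$
where the sum is now over the taut leading terms with $S(x_\tau)=S(x)$. For large $m=(m_j)$, this set of terms does not depend on $m$, and it contains $\mathcal C$.

Parametrize the hypersurface by solving for the variable of the last particle. Each $\bar\gamma_\tau$ becomes a rational function of the $p_j$ and the remaining variables.

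*Step 2: grouping by type.* Call all variables other than $s$ and $\sigma$ *special*. For a given term, let $a_j$ be the first letter of $A_{j+1}$. Let $G_j$ be the product of the special variables of the particles of $x_\tau$ up to the end of $A_j$. By (3.2) and (3.3),
$$
Z(y_\tau)=(\sigma-s)^{\sum_jm_j}\,H(m)\,r_\tau(p),
$$
where
$$
H(m)^{-1}=\prod_{j<k}\ \prod_{l=1}^{m_j}\big(\sigma^l\sigma_{1a_j}-s\big)\big(G_j\sigma^{m_1+\dots+m_{j-1}+l}-1\big).
$$
The nonzero rational function $r_\tau$ collects the boundedly many remaining factors. The product $H$ depends only on the types of the term. This proves the assertion about ratios.

Equation (A.3) becomes $\sum H(m)F(p)=0$, with one summand for each sequence of types. Here $F=\sum_\tau\bar\gamma_\tau r_\tau$, summed over the terms with those types. We must show that each $F$ is zero.

*Step 3: different types grow at different rates.* Give the remaining special variables positive, rationally independent weights. Give $\sigma$ weight zero, and also $s$ if it remains. If $s$ was eliminated, it has become a monomial of weighted degree at most zero. In either case,
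$$
\deg H(m)=-\sum_{j<k}m_j\deg\Gamma_j,
$$
where $\Gamma_j$ is the product of the special variables of all particles to the left of $A_{j+1}$.

The special variables of the particles in one slot determine its type. If the pattern has a gap smaller than $R$, the variable of its first particle displays the whole pattern. That variable is recognizable as the one showing the most particles among those that show a gap smaller than $R$. Otherwise, the pattern is a single $b$ or a bond $bc$. Its variables are $s_b$ or $\sigma_{bc}s_c$ in the last slot, and $\sigma_{b1}$ or $\sigma_{bc}\sigma_{c1}$ in another slot. The special parts of these monomials coincide exactly when the types do.

It follows that $S(x)$ and the $\Gamma_j$ determine all the types, from right to left. The quotient $S(x)/\Gamma_{k-1}$ gives the last type. Once the type of $A_{j+1}$ is known, so is $a_j$, and hence $G_j$. Then $G_j/\Gamma_{j-1}$, with $\Gamma_0=1$, gives the type of $A_j$.

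Take $m=(t)$ if $k=2$, and $m=(t,Lt)$ with $L$ large and fixed if $k=3$. The degrees of the different $H$ are then linear in $t$, with distinct slopes. A nonzero polynomial in $\sigma$ and the $p_j$ stays nonzero under this substitution when $L$, and then $t$, is large. So the degree of each nonzero $F$ is eventually constant.

If some $F$ were nonzero, one summand would eventually have strictly larger degree than all the others. The sum could then not vanish. Hence every $F$ is zero, which proves (3.4). ∎
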